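# Optimal $L_p$ and pointwise convergence rates for estimating symmetric densities from grouped data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a symmetric density with non-vanishing Fourier transform from $n$ sums of a fixed number $m\ge2$ of independent copies. For every $1\le p\le\infty$ we determine the minimax $L_p$-rate over supersmooth classes and over Sobolev classes of order $\beta>\max\{0,1/2-1/p\}$. The case $p=2$ contains the theorem of Meister (2007) and removes the restrictions on $\beta$ and on the degree of supersmoothness from its lower bound. For $p>2$, and at a fixed point when $\beta>1/2$, the Sobolev rate is a power of $n\ln^3n$. A new estimator attains the rates for $p>2$ without knowing the smoothness. The plug-in estimator with sinc kernel misses the Sobolev rate for every $p>2$ and every deterministic bandwidth.

**Key words:** aggregated data; Chebyshev polynomials; convolution root; minimax convergence rates; moment matching.

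**MSC:** 62G07

## 1. Introduction

Measurements are often pooled before they are recorded. We model this by i.i.d. random variables $X_{ij}$ with unknown density $f$, of which only the totals

$$Y_i=\sum_{j=1}^m X_{ij},\qquad i=1,\dots,n,\tag{1}$$

are observed. The group size $m\ge2$ is known and fixed.

Linton & Whang (2002) estimate $f$ by taking an $m$-th root of the empirical characteristic function. Meister (2007) shows that this plug-in method is rate-optimal for symmetric densities under the mean integrated squared error (MISE). His rates are $n^{-2\beta/[m(2\beta+1)]}$ for Sobolev smoothness $\beta$ and $(\ln n)^{1/\gamma}n^{-1/m}$ for supersmoothness of order $\gamma$. His lower bounds require $\beta>1/2$ and $\gamma<1$.

Duval & Kappus (2017) treat skew densities whose characteristic function is bounded from below, and obtain adaptive MISE rates that are optimal up to logarithms. Belomestny, Morozova & Panov (2024, Theorem 4.1) give a conditional pointwise upper bound for a plug-in estimator under two-sided polynomial decay. To our knowledge, matching upper and lower bounds have not been available for any $L_p$-loss with $p\ne2$, or for the pointwise loss.

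This note extends Meister's theorem, on the same classes, to the whole $L_p$-scale. It turns out that the optimality of the plug-in method ends at $p=2$. Section 2 states the minimax rates, and Section 3 gives a data-driven procedure for $p>2$. Section 4 shows how the rates change when $m$ is odd and the Fourier transform may change sign. Section 5 contains the proofs.

We use several ideas from related problems. The value $f(x)$ is a non-smooth functional of the characteristic function of $Y_1$. Polynomial approximation and moment matching for such functionals go back to Lepski, Nemirovski & Spokoiny (1999); see also Cai & Low (2011) and Wu & Yang (2016). The device of composing a Chebyshev polynomial with an exponential is due to Carpentier et al. (2021), who obtain a factor $\ln^{3/2}n$ in a one-sided Gaussian contamination model. Moment matching by interpolation weights at quadratically spaced nodes also appears in Lee & Jo (2026). For $p\le2$ we use a volume argument for trigonometric polynomials in the manner of Kashin (1980).

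## 2. Minimax rates

Write $\phi(t)=f^{ft}(t)=\int e^{itx}f(x)\,dx$. Then $Y_1$ has the characteristic function $\psi=\phi^m$. As in Meister (2007), we consider even densities with

$$\phi(t)\ne0\quad\text{for all }t,\tag{2}$$

so that $\phi>0$. The classes $\mathcal F_{\beta C}$ and $\mathcal G_{C_0C_1\gamma}$ consist of those among them which satisfy

$$\int\phi^2(t)(1+t^2)^\beta dt\le C\qquad\text{and}\qquad\int\phi^2(t)\exp(C_0|t|^\gamma)\,dt\le C_1,$$

respectively. All parameters are positive, and there is no moment condition. When $\phi$ is integrable, $f$ means the continuous version. For a class $\mathcal C$ put

$$R_p(\hat f,\mathcal C)=\sup_{f\in\mathcal C}E\|\hat f-f\|_p^2 .$$

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $m$, $p$, the class and the point of estimation, but not on $n$ or $f$. The rates will be

$$\Psi_{n,p}(\mathcal F_{\beta C})=\begin{cases}n^{-\frac{2\beta(2-2/p)}{m(2\beta+1)}},&1\le p\le2,\\[4pt](n\ln^3n)^{-\frac{2\beta-1+2/p}{m(2\beta+1)}},&2<p\le\infty,\end{cases}\tag{3}$$

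$$\Psi_{n,p}(\mathcal G_{C_0C_1\gamma})=\begin{cases}\big[(\ln n)^{1/\gamma}n^{-1/m}\big]^{2-2/p},&1\le p\le2,\\[4pt](\ln n)^{(2-2/p)/\gamma}\big[n(\ln\ln n)^3\big]^{-1/m},&2<p\le\infty.\end{cases}\tag{4}$$

To motivate the estimator, suppose that $\phi$ is estimated on $[-T,T]$. A systematic error of size $\delta$ at each frequency can produce an $L_p$-error of order $\delta T^{1-1/p}$. A weakly correlated random error of the same size produces only about $\delta T^{1/2}$. For $p>2$ it therefore pays to reduce the bias, even at the price of a much larger variance.

Let $\nu=n/2$, and let $N$ be a Poisson variable with mean $\nu$, independent of the data. Put

$$W(z,t)=\prod_{j=1}^N\Big(1-\frac z\nu\cos(tY_j)\Big),\qquad z\in\mathbb C.$$

Let $P_K(y)=\sum_{k=0}^Kb_ky^k$ be the Chebyshev polynomial with $P_K(\cos u)=\cos Ku$, and let

$$c_K=\int_0^\infty\big(1-P_K(e^{-u})\big)u^{-1-1/m}du.$$

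We define

$$\hat\phi_K(t)=\frac1{c_K}\sum_{k=1}^Kb_k\int_0^{\sqrt{\nu/K}}\big(1-W(k\lambda,t)\big)\lambda^{-1-1/m}d\lambda,\tag{5}$$

$$\hat f_{T,K}(x)=\frac1{2\pi}\int_{-T}^Te^{-itx}\hat\phi_K(t)\,dt.\tag{6}$$

If $N>n$, all estimators are set to zero. Averaging over $N$ removes the randomisation and, by convexity, does not increase the risk.

For $p\le2$, let $\hat f_T$ be the $L_2$-projection of $\hat f_{T,1}$ onto the closed convex set $\{g\in L_2:g\ge0,\ \int g\le1\}$. For $p>2$, put $\eta=1/2-1/p$, let $r$ be the smallest even integer with $r\ge6/\eta$, and set

$$\hat f_T=\hat f_{T,K(T)},\qquad K(T)=\lceil2^{-r-4}\eta\ln T\rceil.\tag{7}$$

We have not optimised the numerical constants.

**Theorem 1** *Let $m\ge2$ and $1\le p\le\infty$. Let $\mathcal C$ be $\mathcal F_{\beta C}$ with $\beta>\max\{0,1/2-1/p\}$, or $\mathcal G_{C_0C_1\gamma}$ with any $\gamma>0$. The following holds for all large $n$.*

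*(a) For $\mathcal F_{\beta C}$ take $T=n^{1/[m(2\beta+1)]}$ if $p\le2$, and $T=(n\ln^3n)^{1/[m(2\beta+1)]}$ if $p>2$. For $\mathcal G_{C_0C_1\gamma}$ take $T=(4\ln n/C_0)^{1/\gamma}$. Then*

$$R_p(\hat f_T,\mathcal C)\lesssim\Psi_{n,p}(\mathcal C).$$

*(b) Every estimator $\hat f$ based on $Y_1,\dots,Y_n$ satisfies*

$$R_p(\hat f,\mathcal C)\gtrsim\Psi_{n,p}(\mathcal C).$$

*Moreover, fix $x_0\in\mathbb R$ and assume $\beta>1/2$ in the Sobolev case. Then every estimator $\hat F$ of $f(x_0)$ satisfies*

$$\sup_{f\in\mathcal C}E|\hat F-f(x_0)|^2\gtrsim\Psi_{n,\infty}(\mathcal C).$$

For $p=2$ we recover Meister's rates, now proved optimal for all $\beta>0$, all $\gamma>0$ and all radii. For $p=1$ there is no uniformly consistent estimator. The pointwise and uniform rates coincide, whereas with direct data they differ by a logarithmic factor.

The gain for $p>2$ is not shared by Meister's estimator with sinc kernel and bandwidth $1/T$,

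$$\check f_T(x)=\frac1{2\pi}\int_{-T}^Te^{-itx}|\hat\psi(t)|^{1/m}dt,\qquad\hat\psi(t)=\frac1n\sum_{j=1}^ne^{itY_j}.$$

**Proposition 1** *Let $2<p\le\infty$ and $\beta>1/2-1/p$. Then, for all large $n$,*

$$\inf_{T>0}R_p(\check f_T,\mathcal F_{\beta C})\gtrsim n^{-\frac{2\beta-1+2/p}{m(2\beta+1)}}.$$

## 3. Adaptive estimation

Let $p>2$, and let $p'$ be the conjugate exponent. We choose $T$ from $\mathcal T=\{2,4,8,\dots\}\cap[2,\sqrt n]$ by a comparison rule of the type introduced by Goldenshluger & Lepski (2011). With $\kappa=3$, put

$$V(T)=34m\,\big(\nu K(T)^\kappa\big)^{-1/(2m)}T^{1-1/p},\tag{8}$$

$$U(T)=\max_{T'\in\mathcal T,\ T'\ge T}\Big(\|\hat f_{T'}-\hat f_T\|_p-2V(T')-2V(T)\Big)_+ .$$

Let $\hat T$ be the smallest minimiser of $U(T)+2V(T)$ on $\mathcal T$. This rule uses only the data, $m$ and $p$. We write

$$B(T)=\Big(\int_{|t|>T}|\phi(t)|^{p'}dt\Big)^{1/p'}.$$

**Proposition 2** *Let $2<p\le\infty$ and $n\ge4$. For every even density with (2), $\int\phi^2\le L$ and $\phi\in L_{p'}$,*

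$$E\|\hat f_{\hat T}-f\|_p^2\lesssim\min_{T\in\mathcal T}\{V(T)^2+B(T)^2\},$$

*where the constant depends only on $m,p,L$. In particular, $R_p(\hat f_{\hat T},\mathcal C)=O(\Psi_{n,p}(\mathcal C))$ for every class $\mathcal C$ admitted in Theorem 1.*

Taking $p=\infty$, we see that adaptation is also free of cost at a fixed point.

## 4. Fourier transforms with sign changes

For odd $m$, an even density is identifiable without (2). Let $\mathcal F^\circ_{\beta C}$ and $\mathcal G^\circ_{C_0C_1\gamma}$ be the classes obtained by dropping that condition. We replace (5) by

$$\hat\phi_K(t)=\frac1{c_\circ}\int_0^{\sqrt{\nu K}}\frac{W(-i\lambda,t)-W(i\lambda,t)}{2i}\,\lambda^{-1-1/m}d\lambda,\qquad c_\circ=\int_0^\infty u^{-1-1/m}\sin u\,du.\tag{9}$$

**Proposition 3** *Let $m\ge3$ be odd. Use (9) in place of (5), and $\kappa=1$ in (8). Then Theorem 1 and Proposition 2 hold without (2), for the classes $\mathcal F^\circ_{\beta C}$ and $\mathcal G^\circ_{C_0C_1\gamma}$, with $\ln^3n$ replaced by $\ln n$ and $(\ln\ln n)^3$ by $\ln\ln n$.*

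Thus knowing that $\phi$ is positive improves the rate for $p>2$, but not for $p\le2$.

## 5. Proofs

Put $\alpha=1/m$. We write the smoothness condition as $\int\phi^2w\le L$, where $w\ge1$ is even and increasing on $[0,\infty)$. Until the proof of Proposition 3 we have $\kappa=3$; we keep the symbol so that the arguments can be reused there.

Fix an even Schwartz function $H$ with $H^{ft}=1$ on $[-1,1]$, and put $H_T=TH(T\,\cdot)$. If $g\in L_2$ has its Fourier transform supported in $[-T,T]$, then $g=g*H_T$. Hence, for $1\le q\le\infty$,

$$\|H_T\|_{q'}\lesssim T^{1/q},\qquad\|g\|_\infty\lesssim T^{1/q}\|g\|_q.\tag{10}$$

For the upper bounds we first imagine an infinite sample, so that (5) and (6) are defined for every $N$. The event $\{N>n\}$ is dealt with afterwards. For bounded complex $h$,

$$E\prod_{j=1}^Nh(Y_j)=\exp\{\nu(Eh(Y_1)-1)\}.\tag{11}$$

In particular, $EW(z,t)=e^{-z\psi(t)}$.

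**Lemma 1** *Let $1\le K\le\nu$. Then*

$$\sup_t|E\hat\phi_K(t)-\phi(t)|\le34m(\nu K^\kappa)^{-\alpha/2}.\tag{12}$$

*Further, $\hat\phi_K$ is real and even, and $\hat\phi_K(t)=\int(1-W(z,t))\mu(dz)$. Here $\mu$ is a deterministic, possibly complex measure which is finite away from zero. On its support $|z|\le\sqrt{\nu K}$ and $|e^{-z\psi(t)}|\le1$ for all $t$, and*

$$\int|z|\,|\mu|(dz)\lesssim e^{2K}\nu^{(1-\alpha)/2}.\tag{13}$$

**Proof:** We have $0\le1-P_K(e^{-u})\le\min\{2,K^2u\}$, so $c_K$ is finite.

For $u\in[1/(4K^2),1/(2K^2)]$ write $e^{-u}=\cos v$ with $0<v<\pi/2$. The inequality $v^2\le2u$ gives $v\le1/K$. Since $-\ln\cos v\le v^2$ on $[0,1]$, we also have $v\ge1/(2K)$. Thus $1-P_K(e^{-u})\ge1-\cos(1/2)$ on this interval, and $c_K\ge K^{2\alpha}/17$.

By scaling,

$$s^\alpha=c_K^{-1}\int_0^\infty\big(1-P_K(e^{-\lambda s})\big)\lambda^{-1-\alpha}d\lambda,\qquad s\ge0.$$

As $\sum_kb_k=1$, the mean $E\hat\phi_K(t)$ is this expression at $s=\psi(t)$, with the integral cut off at $\sqrt{\nu/K}$. The omitted part is at most $2mc_K^{-1}(K/\nu)^{\alpha/2}$, which proves (12).

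The measure $\mu$ can be read off from (5), and it lives on $[0,\sqrt{\nu K}]$. Finally, $\sum_k|b_k|=|P_K(i)|\le e^K$ gives (13). ■

**Lemma 2** *Let $r\ge2$ be even, $1\le K\le\nu$, $1\le T\le\sqrt n$ and $\int\phi^2\le L$. Put $\zeta=\hat f_{T,K}-E\hat f_{T,K}$ and $\delta=\exp\{(2^{r+1}+2)K\}\,n^{-\alpha/2}$. Then, with constants depending only on $m,r,L$,*

$$E\|\zeta\|_2^r\lesssim\delta^rT^{r/2},\qquad E\|\zeta\|_p^r\lesssim\delta^rT^{r/2+1}\quad(2\le p\le\infty).$$

**Proof:** Let $\xi=\hat\phi_K-E\hat\phi_K$. We first bound the mixed moments of $\xi$ by a cluster (Mayer) expansion.

Fix $t_1,\dots,t_r$, and fix $z_1,\dots,z_r$ in the support of $\mu$. Put $W_i=W(z_i,t_i)$ and $u_i=|z_i|/\sqrt\nu\le\sqrt K$. For $A\subset\{1,\dots,r\}$ with $|A|\ge2$, define

$$\omega_A=\nu\,E\prod_{i\in A}\Big(-\frac{z_i}\nu\cos(t_iY_1)\Big),\qquad\rho_A=\nu^{1-|A|/2}\Big|E\prod_{i\in A}\cos(t_iY_1)\Big|\le1.$$

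Then $|\omega_A|=\rho_A\prod_{i\in A}u_i$, and $|\omega_A|\le\nu(K/\nu)^{|A|/2}\le K$. By (11), for every $I\subset\{1,\dots,r\}$,

$$E\prod_{i\in I}W_i=\prod_{i\in I}EW_i\prod_{A\subset I,\ |A|\ge2}\big(1+(e^{\omega_A}-1)\big).$$

Expanding the last product and applying inclusion–exclusion in $I$, we obtain

$$E\prod_{i=1}^r(W_i-EW_i)=\prod_{i=1}^rEW_i\;\sum_{\mathcal A}\prod_{A\in\mathcal A}(e^{\omega_A}-1).$$

The sum runs over all covers $\mathcal A$ of $\{1,\dots,r\}$ by distinct sets of size at least two.

We have $|EW_i|\le1$ and $|e^{\omega_A}-1|\le e^K|\omega_A|$. Each index belongs to at least one and at most $2^r$ sets of a cover. So the term belonging to $\mathcal A$ has modulus at most

$$e^{(r+1)2^rK}\prod_iu_i\prod_{A\in\mathcal A}\rho_A.$$

Now integrate with respect to $|\mu|^{\otimes r}$. Fubini's theorem applies because $|1-W(z,t)|\le N2^N|z|/\nu$. By (13),

$$\Big|E\prod_{i=1}^r\xi(t_i)\Big|\lesssim\delta^r\sum_{\mathcal A}\prod_{A\in\mathcal A}\rho_A.\tag{14}$$

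In particular $E\xi(t)^r\lesssim\delta^r$. The first assertion follows from Parseval's identity and Hölder's inequality.

Next, $\zeta$ is real, and

$$\|\zeta\|_r^r=(2\pi)^{1-r}\int_{\{t\in[-T,T]^r:\ \sum t_i=0\}}\prod_i\xi(t_i).$$

The measure here is Lebesgue measure in any $r-1$ of the coordinates. We integrate one term of (14) over this set.

Choose a minimal subcover $A_1,\dots,A_l$ of $\mathcal A$. Each $A_j$ contains an index $v_j$ which lies in no other member of the subcover. We have

$$\prod_{A\in\mathcal A}\rho_A\le\nu^{1-|A_1|/2}\prod_{j=2}^l\rho_{A_j},$$

and the right side does not involve $t_{v_1}$. We use the other $r-1$ coordinates as parameters and let them range over $[-T,T]^{r-1}$. Since

$$E\prod_{i\in A}\cos(t_iY_1)=2^{-|A|}\sum_{\pm}\psi\Big(\sum_{i\in A}\pm t_i\Big),\qquad\int|\psi|\le\int\phi^2\le L,$$

the integral of $\rho_{A_j}$ with respect to $t_{v_j}$ is at most $L\nu^{1-|A_j|/2}$. Moreover $\nu^{1-|A_j|/2}\lesssim T^{2-|A_j|}$, because $\nu\ge T^2/2$. The remaining $r-l$ variables contribute $(2T)^{r-l}$. The total is therefore

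$$\lesssim T^{\,r+l-\sum_j|A_j|}\le T^{r/2},$$

since $\sum_j|A_j|\ge\max\{r,2l\}\ge r/2+l$.

Thus $E\|\zeta\|_r^r\lesssim\delta^rT^{r/2}$. By (10), $E\|\zeta\|_\infty^r\lesssim\delta^rT^{r/2+1}$. The bound $\|\zeta\|_p\le\|\zeta\|_2+\|\zeta\|_\infty$ completes the proof. ■

The next lemma supplies the priors for the lower bound. It is essential that their second moments stay bounded while their supports grow.

**Lemma 3** *For every $K\ge2$ there are finitely supported probability measures $\pi_0,\pi_1$ on $[0,\infty)$ such that, with constants independent of $K$:*

1. *$|v|^m\le K^{(\kappa+1)/2}$ on both supports;*
2. *$\int v^{mk}d\pi_0=\int v^{mk}d\pi_1$ for $k=0,\dots,K$;*
3. *$\int v^2d\pi_i\le1$ and $\int v\,d\pi_i\ge0$ for $i=0,1$;*
4. *$\int v\,d\pi_1-\int v\,d\pi_0\gtrsim1$.*

**Proof:** Take the nodes $\mathcal X=\{1,4,9,\dots,K^2\}\cup\{2,3\}$ and the weights

$$\ell_x=\prod_{y\in\mathcal X\setminus\{x\}}\frac y{y-x}.$$

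Lagrange interpolation, evaluated at zero, gives $\sum_x\ell_xx^k=0$ for $1\le k\le K+1$. We have

$$|\ell_{j^2}|=\frac{2(K!)^2}{(K-j)!\,(K+j)!}\cdot\frac6{|(j^2-2)(j^2-3)|}\lesssim j^{-4}.$$

The weights $\ell_2,\ell_3$ are bounded, since $\prod_{j\ge2}j^2/(j^2-3)<\infty$. Hence

$$\sum_x|\ell_x|\,x\lesssim1.\tag{15}$$

Partial fractions give $\prod_y(1+s/y)^{-1}=\sum_x\ell_x\,x/(x+s)$. For $0<b<1$, multiply by $s^{b-1}$ and integrate over $s>0$. Since $\sum_y1/y<3$, this yields

$$\sum_x\ell_xx^b=\frac{\sin\pi b}\pi\int_0^\infty s^{b-1}\prod_y(1+s/y)^{-1}ds\ge\frac{\sin\pi b}{\pi b}\,e^{-3}.\tag{16}$$

Let $\sigma=\sum_x\ell_x\delta_{x^\alpha}$, where $\delta_v$ is the unit mass at $v$. Then

$$\int v^{mk}d\sigma=0\quad(1\le k\le K),\qquad\int v\,d\sigma\gtrsim1,\qquad2\int(1+v^2)\,d|\sigma|\le D,\tag{17}$$

with $D$ independent of $K$. The last bound uses (15) and $2\alpha\le1$.

Define $\pi_1$ and $\pi_0$ as $\frac12\delta_1+\sigma^+/D$ and $\frac12\delta_1+\sigma^-/D$, respectively, with the missing mass placed at zero. All four properties follow from (17) and the location of the atoms. ■

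**Proof of Theorem 1:** (a) First let $p\le2$. By (12) and Lemma 2 with $K=1$ and $r=2$,

$$E\|\hat f_{T,1}-f\|_2^2\lesssim Tn^{-\alpha}+1/w(T)\lesssim\Psi_{n,2}.$$

The event $\{N>n\}$ has probability at most $(e/4)^{n/2}$ and does not affect this bound. The projection does not increase the $L_2$-error, and it ensures that $\|\hat f_T-f\|_1\le2$. The inequality $\|g\|_p\le\|g\|_1^{2/p-1}\|g\|_2^{2-2/p}$ and Jensen's inequality now give the bound $\Psi_{n,2}^{2-2/p}=\Psi_{n,p}$.

Let $p>2$ and $2\le T\le\sqrt n$. The Hausdorff–Young inequality and (12) give

$$\|E\hat f_T-f\|_p\le V(T)+B(T).\tag{18}$$

Put $\zeta_T=\hat f_T-E\hat f_T$, and take $r$ and $K=K(T)$ as in (7). Lemma 2 and $K^{\kappa\alpha/2}\le e^K$ yield

$$\frac{(E\|\zeta_T\|_p^r)^{1/r}}{V(T)}\lesssim e^{(2^{r+1}+3)K}\,T^{1/r-\eta}\lesssim T^{\eta/3+\eta/6-\eta}=T^{-\eta/2}.\tag{19}$$

So the risk is $\lesssim V(T)^2+B(T)^2$. Because $\|f\|_p\le T^{1-1/p}+B(T)$, this bound also absorbs the contribution of $\{N>n\}$.

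As $1/p'=1/2+\eta$, Hölder's inequality gives

$$B(T)\le L^{1/2}\big\|w^{-1/2}1_{\{|t|>T\}}\big\|_{1/\eta}.$$

This is $\lesssim T^{\eta-\beta}$ in the Sobolev case and $\lesssim\exp(-C_0T^\gamma/4)$ in the supersmooth case. The stated values of $T$ are below $\sqrt n$ for large $n$, since $m(2\beta+1)>2$. They give $K\asymp\ln n$ and $K\asymp\ln\ln n$, respectively, and hence (3) and (4).

(b) *Step 1: a family of densities.* For $a>0$ let

$$f_0(x)=\frac{1-\cos ax}{\pi ax^2},\qquad\phi_0(t)=f_0^{ft}(t)=(1-|t|/a)_+.$$

Let $\overline{\mathcal C}$ be defined like $\mathcal C$, with $\phi\ge0$ in place of $\phi>0$. We may work with $\overline{\mathcal C}$, for the following reason. Mixing the densities $f_0$ over $a=a_0,2a_0,\dots$, with small $a_0$ and rapidly decreasing positive weights, gives a bounded density $f_*\in\mathcal C$. For $f\in\overline{\mathcal C}$, the density $f_\varepsilon=(1-\varepsilon)f+\varepsilon f_*$ lies in $\mathcal C$, and $f_\varepsilon^{*m}\ge(1-\varepsilon)^mf^{*m}$. Therefore

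$$E_{f_\varepsilon}\|\hat f-f_\varepsilon\|_p^2\ge(1-\varepsilon)^{mn}E_f\big(\|\hat f-f\|_p-\varepsilon\|f-f_*\|_p\big)_+^2.$$

Letting $\varepsilon\downarrow0$ shows that every estimator has the same maximal risk over both classes. The same argument applies to the pointwise loss.

We use perturbations of the kind considered by Meister (2007). For $\theta\in\mathbb R^M$ and $\theta_0=1$ put

$$Q_\theta(u)=1+2\sum_{j=1}^M\theta_j\cos ju,\qquad f_\theta(x)=f_0(x)Q_\theta(2ax).$$

Then $f_\theta^{ft}(t)=\sum_{|j|\le M}\theta_{|j|}\phi_0(t-2aj)$, and the summands do not overlap. So $f_\theta$ is a density whenever $Q_\theta\ge0$. With $g_0=f_0^{*m}$,

$$g_\theta(x):=f_\theta^{*m}(x)=g_0(x)\Big(1+2\sum_{j=1}^M\theta_j^m\cos(2ajx)\Big),\tag{20}$$

$$\int(f_\theta^{ft})^2w\le\frac{2a}3\Big(w(a)+2w(3aM)\sum_{j=1}^M\theta_j^2\Big).\tag{21}$$

As $g_0^{ft}$ vanishes outside $(-a,a)$, the functions $\sqrt2\cos(2ajx)$, $j\ge1$, are centred and orthonormal under $g_0$.

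We also need two classical facts. The first is the positivity of Fejér's kernel:

$$2\sum_{j=1}^M\Big(1-\frac j{M+1}\Big)\cos ju\ge-1.\tag{22}$$

The second follows from Bernstein's inequality. The sup-norm of a trigonometric polynomial of degree $J$ is at most twice its maximal modulus on $7J$ equispaced points of a period.

*Step 2: the case $p\le2$.* Let $J=\lceil n^\alpha\rceil$ and

$$\mathcal V=\Big\{v\in[-1,1]^J:\ \sup_u\Big|\sum_{j=1}^Jv_j\cos ju\Big|\le2\sqrt J\Big\}.$$

Šidák (1967) proved that $P(|Z_l|\le s_l\text{ for all }l)\ge\prod_lP(|Z_l|\le s_l)$ for every centred Gaussian vector $(Z_l)$. Apply this to the $J$ coordinates of a standard Gaussian vector $v$, with $s_l=1$, and to the $7J$ grid values of $\sum_jv_j\cos ju$, with $s_l=\sqrt J$. It shows that $\mathcal V$ has Gaussian measure at least $2^{-8J}$.

A Euclidean ball of radius $2^{-10}\sqrt J$ has Gaussian measure at most $(2^{-10}\sqrt e)^J\le2^{-9J}$. Hence $\mathcal V$ contains $2^J$ points with mutual distances at least $2^{-10}\sqrt J$.

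For each of these points set $M=2J$, $v_j=0$ for $j>J$, and

$$\theta_j=\frac1{12\sqrt J}\Big\{2\Big(1-\frac j{2J+1}\Big)+v_j\Big\}\in\Big[0,\frac1{4\sqrt J}\Big].$$

By (22), $Q_\theta\ge1-1/6-1/3>0$. The right side of (21) is at most $a\,w(6aJ)$. Thus $f_\theta\in\overline{\mathcal C}$ for large $n$ if we choose

$$a=cJ^{-2\beta/(2\beta+1)}\qquad\text{or}\qquad a=c(\ln J)^{1/\gamma}/J,$$

respectively, with a small constant $c$. In both cases $a\asymp\Psi_{n,2}$.

Two distinct members of the family satisfy

$$\|f_\theta-f_{\theta'}\|_2^2=\frac{2a}{3\pi}\sum_j(\theta_j-\theta_j')^2\gtrsim a,\qquad\|f_\theta-f_{\theta'}\|_\infty\le a.$$

From $\|g\|_2^2\le\|g\|_p^p\|g\|_\infty^{2-p}$ we get $\|f_\theta-f_{\theta'}\|_p\gtrsim a^{1-1/p}$. By (20), the Kullback–Leibler divergence of $g_\theta^{\otimes n}$ from $g_0^{\otimes n}$ is at most

$$n\chi^2(g_\theta,g_0)=2n\sum_j\theta_j^{2m}\le4nJ(16J)^{-m}\le J/64.$$

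By Fano's inequality, any rule for identifying $\theta$ errs with average probability at least $1-(J/64+\ln2)/(J\ln2)$, which exceeds $1/2$ for large $n$. So the maximal risk is $\gtrsim a^{2-2/p}\asymp\Psi_{n,p}$.

*Step 3: priors for $p>2$ and for the pointwise loss.* For the $L_p$-loss take $x_0=0$. Fix $a$ so small that $a|x_0|\le1$ and $2aw(a)/3\le L/2$. Let $M=J$, where

$$J=\big\lfloor c\,(n\ln^\kappa n)^{1/[m(2\beta+1)]}\big\rfloor\qquad\text{or}\qquad J=\big\lfloor c\,(\ln n)^{1/\gamma}\big\rfloor,$$

respectively. Put

$$K=\lceil\ln J\rceil,\qquad\tau=\tfrac14(nK^\kappa)^{-\alpha/2}.$$

By taking $c$ small, we can make $\limsup_n\tau^2Jw(3aJ)$ as small as we wish. Moreover,

$$J\sqrt{K/n}\to0,\qquad\tau K\sqrt{J\ln J}\to0.\tag{23}$$

If $x_0\ne0$, our assumptions also give $\tau J\to0$.

Under the prior $\Pi_i$, $i=0,1$, let the $\theta_j$ be independent. With probability $j/(J+1)$ put $\theta_j=0$. Otherwise draw $\theta_j/\tau$ from $\pi_i$ if $\cos(2ajx_0)\ge0$, and from $\pi_{1-i}$ if not. Here $\pi_0,\pi_1$ are the measures of Lemma 3. Note that $|\theta_j|\le\tau K$ and $E\theta_j^2\le\tau^2$.

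The prior mean of $Q_\theta$ is at least $1-\tau$ if $x_0=0$, by (22) and property 3. In general it is at least $1-2\tau J$. In either case it exceeds $1/2$ for large $n$. Hoeffding's inequality on the grid of $7J$ points shows that

$$\|Q_\theta-EQ_\theta\|_\infty\le16\,\tau K\sqrt{J\ln J}$$

with probability tending to one. By (23), $Q_\theta\ge0$ with probability tending to one. Markov's inequality gives $\sum_j\theta_j^2\le100\tau^2J$ with probability at least $0.99$. On these two events $f_\theta\in\overline{\mathcal C}$, by (21), if $c$ is small.

Let $F_i$ be the mean of $f_\theta(x_0)$ under $\Pi_i$. Property 4 and $|\cos u|\ge\cos^2u$ yield

$$\Delta:=F_1-F_0\gtrsim\tau\sum_{j=1}^J\Big(1-\frac j{J+1}\Big)|\cos(2ajx_0)|\gtrsim\tau J.$$

The prior variance of $f_\theta(x_0)$ is $O(\tau^2J)=o(\Delta^2)$. Consequently, for large $n$ and $i=0,1$,

$$\Pi_i\big(f_\theta\in\overline{\mathcal C},\ |f_\theta(x_0)-F_i|\le\Delta/4\big)\ge0.9.\tag{24}$$

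*Step 4: the two mixtures are close.* By property 1, $|\theta_j|^m\le\bar s:=4^{-m}\sqrt{K/n}$. By (23), for large $n$ the function $g_\theta$ in (20) is a probability density with $g_\theta\ge g_0/2$ for all such $\theta$. This holds whether or not $f_\theta$ is nonnegative. Let $\mathbb P_i$ be the mixture of $g_\theta^{\otimes n}$ under $\Pi_i$.

We pass from $\Pi_0$ to $\Pi_1$ one coordinate at a time. Fix all coordinates except $\theta_j$, and let $\bar g$ be the density obtained for $\theta_j=0$. Then $g_\theta=\bar g\,(1+\theta_j^mh)$, where

$$h(x)=\frac{2g_0(x)\cos(2ajx)}{\bar g(x)},\qquad\int h\bar g=0,\qquad\int h^2\bar g\le4.$$

The likelihood ratio of the sample with respect to $\bar g^{\otimes n}$ is $\sum_{k=0}^n\theta_j^{mk}S_k$. Here $S_k$ is the $k$-th elementary symmetric function of $h(Y_1),\dots,h(Y_n)$. Under $\bar g^{\otimes n}$ the $S_k$ are orthogonal, and $ES_k^2\le(4n)^k/k!$.

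By property 2, the terms with $k\le K$ have the same average under both laws of $\theta_j$. Since $4n\bar s^2\le K/64$, the squared $L_1$-distance between the two resulting mixtures is at most

$$4\sum_{k>K}\frac{(4n\bar s^2)^k}{k!}\le4\sum_{k>K}\Big(\frac e{64}\Big)^k\le e^{-3K}\le J^{-3}.$$

Averaging over the fixed coordinates and summing over $j$ gives $\|\mathbb P_0-\mathbb P_1\|_1\le J^{-1/2}\to0$.

Given an estimator $\hat F$, test $\mathbb P_0$ against $\mathbb P_1$ by comparing $\hat F$ with $(F_0+F_1)/2$. For large $n$ the two error probabilities add up to at least $0.9$. By (24), each of them is at most

$$0.1+\sup_{\theta:\,f_\theta\in\overline{\mathcal C}}P_\theta\big(|\hat F-f_\theta(x_0)|\ge\Delta/4\big).$$

The supremum is therefore at least $0.35$, and

$$\sup_{\theta:\,f_\theta\in\overline{\mathcal C}}E_\theta|\hat F-f_\theta(x_0)|^2\gtrsim\tau^2J^2.\tag{25}$$

This is the pointwise assertion.

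For the $L_p$-loss, note that $f_\theta(0)=\int f_\theta H_{3aJ}$. The estimator $\hat F=\int\hat fH_{3aJ}$ thus satisfies $|\hat F-f_\theta(0)|\lesssim J^{1/p}\|\hat f-f_\theta\|_p$, by (10). Now (25) gives

$$R_p(\hat f,\mathcal C)\gtrsim\tau^2J^{2-2/p}\asymp\Psi_{n,p}(\mathcal C).\qquad■$$

**Proof of Proposition 1:** By Step 1 we may again use densities with $\phi\ge0$. Fix $a$ as in Step 3 and put $T_n=n^{1/[m(2\beta+1)]}$. We must show that the risk is $\gtrsim n^{-\alpha}T_n^{2-2/p}$.

If $T\ge T_n$, take $f=f_0$. For $|t|\ge a$ we have $E|\hat\psi(t)|^2=1/n$ and $E|\hat\psi(t)|^4\le3/n^2$. The Paley–Zygmund inequality gives $E|\hat\psi(t)|^\alpha\gtrsim n^{-\alpha/2}$. For $|t|<a$,

$$E\big||\hat\psi(t)|^\alpha-\phi_0(t)\big|\le E|\hat\psi(t)-\psi(t)|^\alpha\le n^{-\alpha/2}.$$

Hence $E\check f_T(0)-f_0(0)\gtrsim n^{-\alpha/2}T$ for large $n$. By (10), $E\|\check f_T-f_0\|_p\gtrsim n^{-\alpha/2}T^{1-1/p}$, which suffices.

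If $T<T_n$, take $M=J=\lceil2T_n/a\rceil$ and $\theta_j=cn^{-\alpha/2}(1-j/(J+1))$. For small $c$, (21) and (22) give $f_\theta\in\overline{\mathcal C}$. Let $G\ne0$ be an even Schwartz function with $G^{ft}\ge0$ supported in $\{1\le|t|\le2\}$, and put $G_n=T_nG(T_n\,\cdot)$.

Then $\int\check f_TG_n=0$. All bumps of $f_\theta^{ft}$ that meet the support of $G_n^{ft}$ have $\theta_j\ge cn^{-\alpha/2}/2$, so $\int f_\theta G_n\gtrsim n^{-\alpha/2}T_n$. Since $\|G_n\|_{p'}\lesssim T_n^{1/p}$, it follows that $\|\check f_T-f_\theta\|_p\gtrsim n^{-\alpha/2}T_n^{1-1/p}$. ■

**Proof of Proposition 2:** We again start with the infinite sample. Put

$$\Xi=\max_{T\in\mathcal T}\big(\|\zeta_T\|_p-V(T)\big)_+.$$

By (19), $r\eta\ge6$ and $V(T)^2\lesssim n^{-\alpha}T^2$,

$$E\Xi^2\le\sum_{T\in\mathcal T}\frac{E\|\zeta_T\|_p^r}{V(T)^{r-2}}\lesssim\sum_{T\in\mathcal T}V(T)^2T^{-3}\lesssim n^{-\alpha}.$$

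Fix $T\in\mathcal T$. By (18) and the monotonicity of $B$,

$$\|\hat f_{T'}-f\|_p\le2V(T')+B(T)+\Xi\qquad\text{for all }T'\in\mathcal T,\ T'\ge T.\tag{26}$$

Thus $U(T)\le2B(T)+2\Xi$. The definition of $\hat T$ then gives

$$U(\hat T)+2V(\hat T)\le2V(T)+2B(T)+2\Xi.$$

If $\hat T\ge T$, apply (26) with $T'=\hat T$. If $\hat T<T$, use $\|\hat f_{\hat T}-\hat f_T\|_p\le U(\hat T)+2V(\hat T)+2V(T)$ and apply (26) with $T'=T$. In both cases

$$\|\hat f_{\hat T}-f\|_p\le6V(T)+3B(T)+3\Xi.$$

Since $n^{-\alpha}\lesssim V(T)^2$, the oracle inequality follows. The event $\{N>n\}$ is absorbed as in the proof of Theorem 1(a). For the last assertion, round the cut-off of Theorem 1(a) up to a power of two; for large $n$ the result belongs to $\mathcal T$. ■

**Proof of Proposition 3:** It suffices to establish Lemmas 1 and 3 with $\kappa=1$, where the measures of Lemma 3 may now live on $\mathbb R$. The remaining proofs then apply unchanged, with $\overline{\mathcal C}$ replaced by the class without sign condition.

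For Lemma 1, note that $c_\circ=\Gamma(1-\alpha)\sin(\pi\alpha/2)/\alpha\ge1$. As $m$ is odd,

$$\phi(t)=c_\circ^{-1}\int_0^\infty\sin\big(\lambda\psi(t)\big)\lambda^{-1-\alpha}d\lambda.$$

By (11), the mean of (9) is this expression with the integral cut off at $\sqrt{\nu K}$. The bias is therefore at most $m(\nu K)^{-\alpha/2}$, which gives (12). The measure $\mu$ now lives on the imaginary axis, where $|e^{-z\psi(t)}|=1$. It satisfies $\int|z|\,|\mu|(dz)\lesssim(\nu K)^{(1-\alpha)/2}$, which gives (13).

For Lemma 3, keep the nodes and weights, and take

$$\sigma=\sum_{x\in\mathcal X}\ell_x\,x^{1/2}\big(\delta_{x^{\alpha/2}}-\delta_{-x^{\alpha/2}}\big).$$

On its support $|v|^m\le K$. For even $k$, $\int v^{mk}d\sigma=0$ by symmetry. For odd $k\le K$, this integral equals $2\sum_x\ell_xx^{(k+1)/2}=0$. By (16), $\int v\,d\sigma=2\sum_x\ell_xx^{(1+\alpha)/2}\gtrsim1$. By (15) and $1/2+\alpha\le1$, $\int(1+v^2)\,d|\sigma|\lesssim1$. So (17) holds, and we define $\pi_0,\pi_1$ as before. Their means are at least $1/2-\int|v|\,d|\sigma|/D\ge0$, as property 3 requires. ■
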